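# Decidable and Undecidable Equivalence for Causal Graph Justifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the causal graph semantics, each true atom of a logic program carries a set of justifications. We ask whether one can decide that two finite propositional programs behave alike in every finite context. The answer depends on whether justifications are only recorded or also inspected.

For inspection, we study *laws*: acyclic programs with Fandinno's literal "contributed to," whose rules may share labels. A law is run on positive programs that avoid its labels and internal atoms. On a simple encoding of finite coloured graphs, laws define exactly the first-order properties. Their equivalence is undecidable, even without negation and with ten labels.

For recording, we extend causal stable models to arbitrary propositional theories with labelled implications, conservatively over Equilibrium Logic. Strong equivalence becomes equivalence in the Heyting algebra of causal values. It is coNP-complete for normal programs and 2EXPTIME-complete for finite theories. If rule application is admitted as a connective of its own, validity over finite signatures is no longer recursively enumerable.

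## 1 Introduction

Cabalar, Fandinno and Fink (2014a) refined the stable model semantics by assigning to each true atom the graphs of rule labels that justify it. Their eventual aim was a literal "A caused B." With it, a legal rule could be written once and then combined with any description of a domain. Fandinno (2016) supplied such literals.

A rule that is meant for every domain should also be checked against every domain. We may want to know whether it can ever fire, or whether an amendment changes its effect. For ordinary propositional programs such questions are decidable, and *strong equivalence*, or interchangeability in all contexts, is captured by the logic underlying Equilibrium Logic (Lifschitz et al. 2001; Pearce 2006). A causal counterpart of this theory was proposed as future work by Cabalar et al. (2014a) and by Cabalar and Fandinno (2013; 2016).

Since finitely many labels yield finitely many causal values, one might expect the counterpart to be routine. However, a context can bring any number of new labels, and a fixed rule can reason about all of them. Take the regulation:

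> "An audit is due if some way of requesting a transfer and some way of approving it jointly suffice for a leak."

**Example 1.** Three clerks $u,v,w$ sign a form. Either of $u,v$ can request the transfer, and either of $v,w$ can approve it. The signatures of $u$ and $v$ together disclose an account. We represent this by the program $D_1$:

$$
\begin{array}{llll}
u: s_u \qquad & request\leftarrow s_u \qquad & approval\leftarrow s_v \qquad & leak\leftarrow s_u,s_v\\
v: s_v & request\leftarrow s_v & approval\leftarrow s_w\\
w: s_w
\end{array}
$$

An audit is due because of the pair $(u,v)$. □

The regulation quantifies over pairs of justifications, yet it can be written without variables and without naming any clerk. We show that this extends to all of first-order logic. Our contributions are the following.

- Acyclic propositional programs with the literal "contributed to" define exactly the first-order properties of coloured graphs encoded in their input. Their equivalence over all inputs is undecidable, so no effective calculus is sound and complete for it (Section 3).
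- We define a Causal Equilibrium Logic for theories with labelled implications, and prove that it extends both causal stable models and ordinary equilibrium models (Section 4).
- We characterise its strong equivalence and prove that this problem is 2EXPTIME-complete for finite theories. Validity becomes undecidable as soon as formulas can test rule application freely (Section 5).

All proofs are in the Appendix.

## 2 Causes and their pasts

We recall the semantics of Cabalar et al. (2014a). Signatures $\langle At,Lb\rangle$, programs and theories are **finite** throughout.

**Definition 1 (Causal graph).** A *causal graph* is a reflexive and transitive directed graph whose vertices are labels. The product $G*G'$ is the transitive closure of $G\cup G'$. The application $G\cdot G'$ is obtained in the same way, after adding an edge from each vertex of $G$ to each vertex of $G'$. □

**Definition 2 (Causal value).** A *causal value* is a set of causal graphs closed under supergraphs. Its *causes* are its minimal members under the subgraph relation. □

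Values are ordered by inclusion, written $\le$, with bottom $0$ and top $1$. The sum $X+Y$ is union and the product $X*Y$ is intersection. The value $X\cdot Y$ is generated by the graphs $G\cdot G'$ with $G\in X$ and $G'\in Y$. A label stands for its one-vertex graph, and a graph for the value it generates. Application binds more tightly than product.

If $l$ occurs in $G$, its *past* $G^l$ is the subgraph induced by the vertices with an edge to $l$. By convention, $1$ occurs in every graph and $G^1=G$. Since $G^t\cdot t=G^t$, and $G_0\cdot t\subseteq G$ implies $G_0\subseteq G^t$, we have, for $t\in Lb\cup\{1\}$:

$$G\in X\cdot t\quad\text{iff}\quad t\text{ occurs in }G\text{ and }G^t\in X. \tag{1}$$

A *normal program* consists of rules $t:p\leftarrow B_1,\dots,B_n$, where each $B_i$ is an atom or its default negation. The rule is *unlabelled* when $t=1$. Several rules may share a label.

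An *interpretation* $I$ maps atoms to values, and $I^{cl}$ is the set of atoms with non-zero value. The literal $\mathit{not}\ p$ has value $1$ if $I(p)=0$, and $0$ otherwise. A rule holds when $(I(B_1)*\dots*I(B_n))\cdot t\le I(p)$. Positive programs have least models, and $I$ is a *causal stable model* of $P$ if it is the least model of the usual reduct $P^{T}$, where $T=I^{cl}$.

## 3 Causal laws

We need only one of the literals of Fandinno (2016), applied to a single label.

**Definition 3 (Contribution).** The value of the literal $l\ \mathtt{contributed\ to}\ p$ under $I$ is the sum of those causes of $I(p)$ in which $l$ occurs. □

**Definition 4 (Law and scenario).** A *law* $L$ is a program whose bodies contain atoms, contribution literals and their default negations, subject to two conditions:

1. its atoms are divided into *input* atoms, which occur in no head, and *internal* atoms, which include an atom $goal$;
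2. its atoms can be ordered so that each body mentions only atoms preceding the head.

A *scenario* for $L$ is a positive normal program that mentions no label and no internal atom of $L$. □

For a scenario $D$, we take its least model and then evaluate the internal atoms in order. Each receives the sum of $(I(B_1)*\dots*I(B_n))\cdot t$ over its rules. This is the unique causal stable model of $L\cup D$ in Fandinno's semantics, because his reduct of a literal with respect to $I$ has the same value in $I$ as the literal itself.

We say that $L$ *applies to* $D$ if $goal$ is non-zero in this model. Two laws with the same input atoms are *equivalent* if they apply to the same common scenarios.

Contribution lets a law subtract one value from another. Consider the rules

$$m: mark\qquad aux\leftarrow p,\,mark\qquad aux\leftarrow q\qquad out\leftarrow m\ \mathtt{contributed\ to}\ aux .$$

Suppose that $p$ and $q$ have values $X$ and $Y$, none of whose causes contains $m$. Then the causes of $out$ are the graphs $G*m$ such that $G$ is a cause of $X$ and $G\notin Y$ (Lemma 1). We denote this value by $X\ominus_m Y$.

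**Example 2 (Ex. 1 continued).** In $D_1$, the product $request*approval$ equals $v+u*w$, so the pair $(u,v)$ has been absorbed. Application keeps it visible, since

$$pair=(request\cdot a*approval\cdot b)\cdot c$$

has one cause for each of the four pairs. The value $safe=pair\ominus_{m_1}(leak\cdot c)$ retains the three harmless ones. The regulation is then $goal=(pair*m_1)\ominus_{m_2}safe$, whose only cause is $(u\cdot a*v\cdot b)\cdot c*m_1*m_2$. □

The labels $a$ and $b$ behave here as variables. To measure their power, we let scenarios describe *coloured graphs*. These are finite non-empty structures over a fixed finite vocabulary of unary relations and symmetric irreflexive binary relations, one of which is inequality. For such a structure $A$ with elements $v_1,\dots,v_n$, the scenario $D_A$ consists of

$$
\begin{array}{ll}
v:s_v\quad\text{and}\quad node\leftarrow s_v & \text{for each element } v,\\
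r\leftarrow s_v & \text{whenever } r(v) \text{ holds},\\
r\leftarrow s_u,s_v & \text{whenever } r(u,v) \text{ holds},\\
all\leftarrow s_{v_1},\dots,s_{v_n}.
\end{array}
$$

The input atoms are $node$, $all$ and the relation symbols.

**Theorem 1 (Expressive power).** *A class of coloured graphs has the form $\{A\mid L\text{ applies to }D_A\}$ for some law $L$ if and only if it is definable by a first-order sentence. The law can always be chosen without default negation.* □

Theorem 1 alone does not give undecidability, because most scenarios are not of the form $D_A$. Their justifications may overlap, and transitive closure may then carry information from one "variable" to another.

We overcome this by working inside a single cause $H$ of $all$. No vertex or edge of $H$ can be dropped while $all$ remains true, so the variables range independently over fixed parts of $H$. In this way *every* scenario describes some finite structures, and the law evaluates its sentence on them.

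**Theorem 2 (Undecidability).** *Deciding whether a law applies to some scenario is $\Sigma^0_1$-complete. Deciding whether two laws are equivalent is $\Pi^0_1$-complete. Both statements hold for laws without default negation and with at most ten labels.* □

Hence no recursively enumerable proof system derives exactly the true equivalences between laws. Nor is there a computable bound on the size of the smallest scenario that separates two inequivalent laws.

The ordering of rule applications is essential here. In the *order-free* semantics we read $X\cdot l$ as $X*l$, so that justifications are sets of labels, as in minimal why-provenance.

**Proposition 1.** *In the order-free semantics, it is decidable whether a law without default negation applies to some scenario.* □

## 4 Labelled theories and equilibrium models

We now drop contribution literals and allow arbitrary nesting instead. *Formulas* are given by

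$$\varphi::=\bot\mid p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid t:(\varphi\to\varphi),\qquad t\in Lb\cup\{1\}.$$

We omit "$1:$" and write $\neg\varphi$ for $\varphi\to\bot$ and $\top$ for $\neg\bot$. A rule is read as a labelled implication. A *theory* $\Gamma$ is a set of formulas, and $\Gamma^\circ$ is the result of erasing its labels.

**Definition 5 (Valuation).** Interpret $\bot,\wedge,\vee$ by $0,*,+$. Let $I(t:(\varphi\to\psi))$ be the greatest value $X$ with $X*(I(\varphi)\cdot t)\le I(\psi)$. We call $I$ a *model* of $\Gamma$, written $I\models\Gamma$, if every formula in $\Gamma$ has value $1$. □

This uses the Heyting implication of the lattice of values. Say that $G$ *forces* $\varphi$ if $G\in I(\varphi)$, and *refutes* it otherwise. By (1), $G$ forces $t:(\varphi\to\psi)$ exactly when

> every $G'\supseteq G$ in which $t$ occurs, and whose past $(G')^t$ forces $\varphi$, forces $\psi$.

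All graphs lie inside the complete graph. Thus $\neg\varphi$ has value $1$ if $I(\varphi)=0$, and $0$ otherwise. In other words, default negation already is the Heyting negation of causal values.

To select models, we use a fresh label $z$ for "true by assumption." Given a set of atoms $T\supseteq J^{cl}$, let $J_T(p)=J(p)+z$ for $p\in T$, and $J_T(p)=0$ otherwise.

**Definition 6 (Causal equilibrium model).** Let $T=I^{cl}$. We call $I$ a *causal equilibrium model* of $\Gamma$ if $I_T\models\Gamma$, and no $J$ with $J<I$ or $J^{cl}\subsetneq T$ satisfies $J_T\models\Gamma$. □

**Theorem 3 (Conservative extension).**

1. *The causal equilibrium models of a normal program are its causal stable models.*
2. *A set $T$ is an equilibrium model of $\Gamma^\circ$ if and only if $T=I^{cl}$ for some causal equilibrium model $I$ of $\Gamma$.* □

## 5 Strong equivalence

Theories $\Gamma$ and $\Delta$ are *strongly equivalent* if $\Gamma\cup R$ and $\Delta\cup R$ have the same causal equilibrium models, for every theory $R$ and every signature containing the three theories. Unlike a scenario, $R$ may use any atoms and labels.

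**Theorem 4 (Characterisation).** *Two theories are strongly equivalent if and only if they have the same models over every signature containing them. Positive programs suffice as contexts $R$.* □

For normal programs, the test can be carried out one label at a time in the logic of here-and-there (HT). Let $P_t$ collect the rules of $P$ labelled $t$ or $1$, with their labels erased.

**Proposition 2.** *Normal programs $P$ and $Q$ are strongly equivalent if and only if:*

1. *$P^\circ$ and $Q^\circ$ have the same classical models; and*
2. *for each such model $T$ and each $t\in Lb\cup\{1\}$, $P_t$ and $Q_t$ have the same HT-models of the form $\langle H,T\rangle$.*

*Deciding this is coNP-complete.* □

**Example 3.** The rule $l:p\leftarrow r$ can be added to $\{l:q\leftarrow r,\ \ l:p\leftarrow q\}$ without effect in any context. In contrast, $m:p\leftarrow r$ cannot be added to $\{l:q\leftarrow r,\ \ m:p\leftarrow q\}$. In the context $\{v:r\}$, it changes the value of $p$ from $v\cdot l\cdot m$ to $v\cdot m$. □

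For general theories, Theorem 4 quantifies over label sets of unbounded size, just as Theorem 2 does. This time the problem is decidable.

**Theorem 5 (Decidability).** *Strong equivalence of finite theories is 2EXPTIME-complete.* □

The reason is that a labelled implication uses $\varphi\cdot l$ only as a premise. A countermodel can therefore make all true atoms hold wherever justifications interfere with each other. This freedom disappears when $\varphi\cdot l$ may also be a conclusion.

**Theorem 6.** *Extend formulas with a connective $\varphi\cdot l$, of value $I(\varphi)\cdot l$. The set of formulas that have value $1$ under all interpretations over all finite signatures is $\Pi^0_1$-complete, even for formulas with five labels.* □

## 6 Related Work

Cabalar et al. (2014b) studied the complexity of queries about sufficient and necessary causes in a given program. Fandinno (2016) introduced the contribution literal and left its complexity open. Thapa and Staab (2026) compare stratified Datalog programs under interventions on a given finite universe of facts, and obtain coNP-completeness in data complexity. These problems fix the available labels or facts, while ours quantify over them. For ordinary programs, strong equivalence and its version with protected atoms lie in the polynomial hierarchy (Eiter et al. 2007). For ordinary theories, strong equivalence is coNP-complete (Pearce et al. 2009).

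Theorem 4 follows the pattern of Lifschitz et al. (2001). The ordering in Definition 6 comes from Cabalar and Fandinno (2016). They treat disjunctive heads differently, and we claim no agreement with their justifications for disjunctive programs. Up to its marker, our subtraction is the monus that Geerts and Poggi (2010) added to semiring provenance.

Theorem 2 is an analogue of Trakhtenbrot's (1950) theorem. Almeida and Knudstorp (2026) recently used periodic tilings, with parity-marked coordinates, to prove Medvedev's logic undecidable; see also Pawlowski (2026). We reduce from the same problem, but our encodings rest on pasts in causal graphs and do not use their theorem.

The upper bound of Theorem 5 combines type elimination (Pratt 1979) with tournaments used as bounded time-stamps (Israeli and Li 1993). Its lower bound stores data in hypotheses, as in hypothetical Datalog (Bonner 1990).

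## 7 Conclusions

Causal graph justifications admit an Equilibrium Logic whose strong equivalence is decidable. Inspecting those justifications changes the situation. Labels then act as variables, propositional laws acquire the power of first-order logic, and no algorithm can compare them across all scenarios.

Some cases remain open. Our laws share labels among rules and protect their internal atoms. Theorem 2 therefore covers neither uniquely labelled laws nor contexts that may redefine every atom. We also do not know the least number of labels needed in Theorems 2 and 6.

## Appendix. Proofs

We use the following theorem of Gurevich and Koryakov (1972). Given finitely many tiles with horizontal and vertical matching conditions, it is $\Sigma^0_1$-complete to decide whether they tile some torus $\mathbb Z_p\times\mathbb Z_q$. By repeating a tiling, we may take $p=q$ to be a multiple of three.

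### A.1 Causal laws

**Lemma 1.** *If $m$ occurs in no cause of $X$ or $Y$, then the causes of $X*m+Y$ that contain $m$ are the graphs $G*m$ with $G$ a cause of $X$ and $G\notin Y$.*

*Proof.* The value is generated by the causes of $Y$ and by the pairwise incomparable graphs $G*m$, for $G$ a cause of $X$. A cause of $Y$ lacks $m$, so it lies inside $G*m$ exactly when it lies inside $G$. □

Any expression built from input atoms and labels by sums, products, application of labels and $\ominus$ can thus be computed by a law without negation. We use fresh internal atoms for its subexpressions.

Let $I$ be the least model of a scenario, and let $H$ be a cause of $I(all)$. Call a set $U$ of vertices of $H$ *initial* if it is closed under predecessors, and write $H|U$ for the induced subgraph. We define a finite, possibly empty, structure $S(H)$:

- its elements are the minimal initial sets $U$ with $H|U\in I(node)$;
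- $r(U)$ holds iff $H|U\in I(r)$;
- $r(U,U')$ holds iff $H|(U\cup U')\in I(r)$.

The binary relations are symmetric and may have loops.

Call an equality-free sentence *normalised* if it is built from negated atomic formulas by $\vee$, $\neg$ and $\exists$, and begins with $\neg$. Every equality-free sentence has such a form. The *depth* of a formula is its maximal nesting of negations.

**Lemma 2.** *Given a normalised sentence $\varphi$ of quantifier rank $k$ and depth $d$, one can construct a law without negation, with $k+\binom k2+d$ labels, that applies to a scenario iff $S(H)\models\varphi$ for some cause $H$ of $I(all)$.*

*Proof.* A subformula has *level* $j$ if it lies in the scope of exactly $j$ quantifiers. Rename variables so that these quantifiers bind $x_1,\dots,x_j$, in that order.

Take labels $a_1,\dots,a_k$, labels $c_{ih}=c_{hi}$ for $1\le i<h\le k$, and markers $m_1,\dots,m_d$. Put $c_{ii}=a_i$ and $M_e=m_1*\dots*m_e$. Define

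$$F=\prod_{i<h}(a_i*a_h)\cdot c_{ih},\qquad Full_j=all\cdot a_k\cdot a_{k-1}\cdots a_{j+1},\qquad Univ_j=F*Full_j*\prod_{i\le j}node\cdot a_i ,$$

where $Full_k=all$. Fix a cause $H$ of $I(all)$. For a tuple $\bar U=(U_1,\dots,U_j)$ of elements of $S(H)$, let

$$W(\bar U)=F*(H\cdot a_k\cdots a_{j+1})*\prod_{i\le j}(H|U_i)\cdot a_i .$$

Say that a graph *lies over* $H$ if deleting the labels of the law leaves $H$. Causes of input atoms contain none of these labels. We record three facts.

**(a)** $W(\bar U)$ lies over $H$. For $i,h\le j$, the vertices of $H$ in the past of $c_{ih}$ form exactly $U_i\cup U_h$, because these sets are initial. In particular, distinct tuples of the same length give incomparable graphs.

**(b)** If $G$ lies over $H$, then so does every subgraph of $G$ that belongs to $I(all)$. Indeed, such a subgraph includes a cause of $I(all)$. That cause is contained in $H$, and so equals $H$.

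**(c)** A graph $G$ over $H$ belongs to $Univ_j$ iff it includes some $W(\bar U)$. The "if" direction is immediate. Conversely, let $G\in Univ_j$. By (b), $G$ includes $H\cdot a_k\cdots a_{j+1}$. For $i\le j$, the vertices of $H$ in $G^{a_i}$ form an initial set $U$, and $H|U\in I(node)$ by (1). Choose an element $U_i\subseteq U$.

For each subformula $\theta$, of level $j$ and depth $e$, we construct an expression $X_\theta$. It does not depend on the scenario or on $H$, and it uses no marker beyond $m_e$. For every $G$ over $H$, it satisfies

$$G\in X_\theta\quad\text{iff}\quad G\supseteq W(\bar U)*M_e\ \text{ for some }\bar U\text{ with }S(H)\models\theta(\bar U). \tag{2}$$

*Negation.* Put $X_{\neg\theta}=(Univ_j*M_e)\ominus_{m_{e+1}}X_\theta$. By (a)–(c), the causes of $Univ_j*M_e$ included in $G$ are exactly the graphs $W(\bar U)*M_e$ included in $G$. By (2) and incomparability, such a graph belongs to $X_\theta$ iff $\theta(\bar U)$ holds. Lemma 1 now gives (2) for $\neg\theta$.

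*Negated atomic formula.* For $\neg r(x_i,x_h)$, take $Univ_j\ominus_{m_1}(r\cdot c_{ih})$, with $h=i$ in the unary case. By (1) and (a), $W(\bar U)\in I(r)\cdot c_{ih}$ iff the atomic formula holds of $\bar U$. Conclude as for negation.

*Disjunction.* Put $X_{\theta\vee\eta}=(X_\theta+X_\eta)*M_e$, where $e$ is the larger of the two depths.

*Quantifier.* Put $X_{\exists x_{j+1}\theta}=X_\theta*Full_j$. A graph over $H$ belongs to $Full_j$ iff it includes $H\cdot a_k\cdots a_{j+1}$. Moreover, for every element $U$,

$$W(\bar U,U)*(H\cdot a_k\cdots a_{j+1})=W(\bar U).$$

This gives (2).

Finally, let $goal$ have value $X_\varphi$. Since $\varphi$ is a negation of level $0$, every cause of $X_\varphi$ has the form $F*(H\cdot a_k\cdots a_1)*M_d$ for some cause $H$ of $I(all)$, and so lies over $H$. By (2), $X_\varphi\ne0$ iff some $S(H)$ satisfies $\varphi$. □

*Proof of Theorem 1.* In $D_A$, the only cause of $all$ is $H=v_1*\dots*v_n$. The elements of $S(H)$ are the singletons, and $S(H)\cong A$. Equality is expressible through the inequality relation. Hence Lemma 2 provides a law without negation for every first-order sentence.

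Conversely, fix a law $L$. A *pattern* is a term built from variables, $1$, the constant $all$ and the labels of $L$, by products and by right application of labels of $L$. A pattern $\pi$ and a tuple $\bar v$ from $A$ denote a graph $\pi(\bar v)$, where $all$ is read as $v_1*\dots*v_n$.

In this graph, elements of $A$ have no predecessors but themselves. So the subgraph on the labels of $L$ depends only on $\pi$. By induction on $\pi$, the condition that an element $u$ occurs, or has an edge to a given label, is either always true or a fixed, possibly empty, disjunction of equalities between $u$ and entries of $\bar v$. Therefore $\pi(\bar v)\subseteq\pi'(\bar v')$ is first-order definable.

We claim that for each literal there are finitely many pairs $(\pi_i,\varphi_i)$ such that, for every $A$, its value is generated by the graphs $\pi_i(\bar v)$ with $A\models\varphi_i(\bar v)$.

- This holds for input atoms, and is preserved by sums, products and application.
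- For a contribution of $l$, keep the patterns containing $l$, and require that no original generator be a proper subgraph.
- For a negation, use the pattern $1$ with the sentence saying that there is no generator.

Thus $goal\ne0$ is a first-order condition. □

*Proof of Theorem 2.* Scenarios can be enumerated and evaluated, which gives the upper bounds.

Given a tile set, take unary symbols $C_i,R_i$ for $i\in\mathbb Z_3$, a binary symbol $E$, and a binary symbol $T_\tau$ for each tile $\tau$. Let $\varphi$ say that none of the following sentences holds, for any indices:

1. $\neg\exists x\,C_0(x)$;
2. $\exists x\,\big(C_i(x)\wedge\neg\exists x'\,(C_{i+1}(x')\wedge E(x,x'))\big)$;
3. $\exists x\exists y\,\big(C_i(x)\wedge R_j(y)\wedge\bigwedge_\tau\neg T_\tau(x,y)\big)$;
4. $\exists x\exists x'\exists y\,\big(C_i(x)\wedge C_{i+1}(x')\wedge E(x,x')\wedge T_\tau(x,y)\wedge T_{\tau'}(x',y)\big)$, where $\tau'$ cannot stand to the right of $\tau$;
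5. the versions of 1, 2 and 4 with $R$ for $C$, and "above" for "to the right of."

Each of these can be written with depth at most $3$. So $\varphi$ has a normalised form of rank $3$ and depth $4$, and its law has ten labels.

Suppose that the tiles cover a torus whose side is a multiple of three. Let $A$ have its columns and rows as elements, coloured by $C_i$ and $R_i$ according to their residues. Let $E$ join consecutive columns and consecutive rows, and let $T_\tau$ join a column and a row that meet in $\tau$. Then $A\models\varphi$, so the law applies to $D_A$.

Conversely, suppose that the law applies to some scenario. Then a finite structure $S(H)$ satisfies $\varphi$. As 1 and 2 fail, it contains an infinite $E$-walk whose $n$-th element satisfies $C_{n\bmod 3}$. Some pair of an element and a residue repeats, which gives a closed walk with advancing residues. The same holds for the $R_i$. As 3 fails, we can choose a tile for each pair of positions on the two closed walks. As 4 and its vertical version fail, these tiles match.

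Applicability is therefore $\Sigma^0_1$-hard. A law applies to no scenario iff it is equivalent to the law with no rules, so equivalence is $\Pi^0_1$-hard. □

*Proof of Proposition 1.* Let $K$ and $O$ be the labels of the law and of the scenario. For a value $X$ and $A\subseteq K$, put $X_A=\{S\subseteq O\mid S\cup A\in X\}$. For input atoms, $X_A$ does not depend on $A$, and scenarios realise all choices of upward closed families.

Sums and products act componentwise. The family $(X*l)_A$ is $X_A$ if $l\in A$, and is empty otherwise. A set includes a cause of $X$ containing $l$ iff it has a subset in $X$ that leaves $X$ when $l$ is removed. Hence the contribution of $l$ has components

$$\bigcup_{A'\subseteq A}{\uparrow}\big(X_{A'}\setminus X_{A'\setminus\{l\}}\big),$$

where $\uparrow$ is closure under supersets.

Now pass to complements. These are the persistent sets of the Kripke frame $(2^O,\supseteq)$, and the complement of ${\uparrow}(X\setminus Y)$ is the intuitionistic implication $\overline Y\to\overline X$. So we can compute an intuitionistic formula, independent of $O$, that denotes the complement of $goal_K$.

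The law never applies iff this formula is valid in all finite frames $(2^O,\supseteq)$. The logic of these frames is KC, that is, intuitionistic logic plus $\neg p\vee\neg\neg p$ (Maksimova et al. 1979, Corollary 1). It is decidable, being finitely axiomatised and complete for these finite frames. □

### A.2 Labelled theories and equilibrium models

**Lemma 3.** *Let $I^{cl}\subseteq T$, and let $C$ be the complete graph on $Lb$, where $z\notin Lb$. Under $I_T$:*

1. *a graph containing $z$ forces $\varphi$ iff $T\models\varphi^\circ$ classically;*
2. *$C$ forces $\varphi$ iff $\langle I^{cl},T\rangle\models\varphi^\circ$ in HT; if $I$ takes only the values $0$ and $1$, the same holds for every graph without $z$;*
3. *if $T=I^{cl}$, a graph without $z$ forces the same formulas as under $I$.*

*Proof.* We use induction, where only $\varphi=t:(\alpha\to\beta)$ needs attention.

(1) If $T\models\beta^\circ$, all graphs containing $z$ force $\beta$. If $T\not\models\alpha^\circ$, no graph forces $\alpha$. In the remaining case, the complete graph on $Lb\cup\{z\}$ is a counterexample above every graph.

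(2) Every proper extension of $C$ contains $z$, and $C^t=C$. With (1), this yields the HT clause for implication. Now let $I$ be two-valued. If the HT clause holds, no graph is a counterexample, by induction and (1). If it fails, then $C$ refutes $\varphi$, and so do its subgraphs.

(3) Extensions containing $z$ only add the requirement $T\models\varphi^\circ$. This already follows from the requirement at $C$, which under $I$ forces exactly the formulas true in $I^{cl}$. □

*Proof of Theorem 3.* (1) Under $J_T$, the formula $\neg q$ has value $1$ if $q\notin T$, and $0$ otherwise. Considering graphs with and without $z$ separately, we see that $J_T\models P$ iff $T$ is closed under $P^T$ and $J\models P^T$. If $I\models P^T$ and $I^{cl}=T$, closure of $T$ is automatic. So Definition 6 holds exactly when $I$ is the least model of $P^T$.

(2) Let $I$ be a causal equilibrium model and $T=I^{cl}$. By Lemma 3(2), $\langle T,T\rangle\models\Gamma^\circ$. An HT-model $\langle H,T\rangle$ with $H\subsetneq T$ would give a two-valued $J$ forbidden by Definition 6. So $T$ is an equilibrium model.

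Conversely, let $T$ be an equilibrium model of $\Gamma^\circ$. By Lemma 3(2), some $J$ satisfies $J_T\models\Gamma$, and every such $J$ has $J^{cl}=T$. Choose a minimal one. □

### A.3 Strong equivalence

*Proof of Theorem 4.* Definition 6 depends only on models, which gives one direction.

For the other, suppose $I\models\Gamma$ and $I\not\models\Delta$. Using fresh atoms, let $R$ contain $l:s_l$ and $m:e_{lm}\leftarrow s_l$ for all labels $l,m$. For each cause $G$ of each $I(p)$, add an unlabelled rule with head $p$ and body $\{e_{lm}\mid(l,m)\text{ is an edge of }G\}$.

The least model $I'$ of $R$ extends $I$. Put $T=(I')^{cl}$. By Lemma 3(3), $I'_T$ satisfies $\Gamma\cup R$ but not $\Delta$. Moreover, $J_T\models R$ implies $J\ge I'$. So $I'$ is a causal equilibrium model of $\Gamma\cup R$ and not of $\Delta\cup R$. □

*Proof of Proposition 2.* Assume the two conditions, and let $I\models P$ and $T=I^{cl}$. Take a rule of $Q$ labelled $t$ and a graph $G$ in which $t$ occurs. Let $H$ be the set of atoms forced by $G^t$. Since $(G^t)^t=G^t$, the pair $\langle H,T\rangle$ satisfies $P_t$, and hence $Q_t$. So if $G^t$ forces the body of the rule, then $G$ forces its head. Thus $I\models Q$. The other inclusion is symmetric.

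Conversely, assume that $P$ and $Q$ have the same models. Let $T\models P^\circ$ and $\langle H,T\rangle\models P_t$; the choice $H=T$ is always possible. Add a spare label to the signature. Give the atoms in $H$ the value $1$, those in $T\setminus H$ the sum of all labels other than $t$, and the rest $0$.

Graphs containing a label other than $t$ force exactly the atoms in $T$. The remaining graphs force those in $H$, and only rules labelled $t$ or $1$ apply to them. So we have a model of $P$, and hence of $Q$. The complete graph shows that $T\models Q^\circ$. The graph $t$, which is empty when $t=1$, shows that $\langle H,T\rangle\models Q_t$.

A failure of the conditions is witnessed by $t$, $H$ and $T$, so the problem is in coNP. Without labels, it is ordinary strong equivalence of normal programs, which is coNP-hard (see Eiter et al. 2007). □

Write $\Gamma\models\varphi$ if every model of $\Gamma$, over any signature, is a model of $\varphi$. By Theorem 4, strong equivalence is mutual consequence, and $\Gamma\models\varphi$ iff $\Gamma$ and $\Gamma\cup\{\varphi\}$ are strongly equivalent. For Theorem 5 it therefore suffices to classify consequence.

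Let $\Sigma$ and $K$ be the sets of subformulas and labels of $\Gamma\cup\{\varphi\}$.

- A *type* is a subset of $\Sigma$ that omits $\bot$ and respects the truth tables of $\wedge$ and $\vee$.
- A *table* is a monotone map from subsets of $K$ to types.
- A *profile* $w$ consists of tables $w[i]$, for $i\in K\cup\{1\}$, with $w[i]\le w[1]$.

Tables and profiles are ordered pointwise. Fix a table $B$, and a type $\Theta$ consisting of the formulas true in some classical interpretation when labels are erased. Let $o$ be the profile all of whose tables are $B$.

For $l\in K$, let $w|l$ have the table $w[l]$ at positions $1$ and $l$, and $B$ elsewhere. Put $w|1=w$. Finally, let $past(w,A,1)=w[1](A)$ and $past(w,A,l)=w[l](\{l\})$.

**Definition 7.** A set $\Omega$ of profiles is a *quasimodel* for $B,\Theta$ if the following hold for all $w\in\Omega$, $A\subseteq K$ and $\gamma=t:(\alpha\to\beta)\in\Sigma$.

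- **(Q1)** The profile $o$ and all $w|l$ belong to $\Omega$. Every table of $w$ lies between $B$ and the constant table $\Theta$.
- **(Q2)** If $\gamma\in w[1](A)$, $t\in A\cup\{1\}$ and $\alpha\in past(w,A,t)$, then $\beta\in w[1](A)$.
- **(Q3)** If $\gamma\notin w[1](A)$, there are $w'\ge w$ in $\Omega$ and $A'\supseteq A$ such that $t\in A'\cup\{1\}$, $\alpha\in past(w',A',t)$ and $\beta\notin w'[1](A')$. □

On a quasimodel, each map $w\mapsto w|i$ is monotone and idempotent, and $o\le w|i\le w$.

**Lemma 4.** *$\Gamma\not\models\varphi$ iff there is a quasimodel for some $B,\Theta$ with $\Gamma\subseteq B(\emptyset)$ and $\varphi\notin B(\emptyset)$.*

*Proof.* Suppose first that a countermodel is given. For a graph $G$, let $F_G(A)$ be the set of formulas of $\Sigma$ forced by $G*\prod A$. Let $B=F_\emptyset$, and let $\Theta$ be the type of the complete graph.

For a set $E\subseteq K$ of labels occurring in $G$, define a profile $w_{G,E}$. It has $F_G$ at position $1$, $F_{G^l}$ at each $l\in E$, and $B$ elsewhere. These profiles form a quasimodel:

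- For (Q1), $w_{\emptyset,\emptyset}=o$. The profile $w_{G,E}|l$ is $w_{G^l,\{l\}}$ if $l\in E$, and $o$ otherwise.
- For (Q2), the case $t=1$ is immediate. If $t\in A$, then $\alpha$ is forced by $G^t$ or by the graph $t$. Either is included in the past of $t$ in $G*\prod A$.
- For (Q3), take a counterexample $G'\supseteq G*\prod A$ to $\gamma$. Use its profile, adding $t$ to $E$ and to $A$ when $t\ne1$.

Conversely, let $\Omega$ be a quasimodel, and put $N=(|K|+1)|\Omega|$. By Erdős (1963), there is a finite tournament in which, for any set of at most $N$ vertices, some other vertex beats them all. Call its vertices *stamps*.

Our labels are those of $K$, together with all *names* $(d,w,i)$. Here $d$ is a stamp, $w\in\Omega$, and $i\in K\cup\{1\}$ is the *position* of the name.

A set $S$ of names is *ordered* if the tournament is transitive on its stamps, and names with the same stamp have the same profile. Put $g(\emptyset)=o$. For a non-empty ordered $S$, let $w$ be the profile of the stamp that beats the others. Put $g(S)=w|i$ if all names of $S$ have the same position $i$, and $g(S)=w$ otherwise.

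Call $S$ *coherent* if:

- it is ordered;
- $g$ is monotone on its subsets; and
- distinct names $(d,w,i)$ and $(d',w',i)$ in $S$ have $w|i\ne w'|i$.

A coherent set has at most $N$ members. Call a graph *good* if its names form a coherent set and each of its non-loop edges goes from a name of some position $l\in K$ to $l$. Subgraphs of good graphs are good, and the complete graph is not good.

For a good $G$ with names $S$ and remaining vertices $A$, put $\sigma(G)=g(S)[1](A)$. For any other $G$, put $\sigma(G)=\Theta$. The map $\sigma$ is monotone, so $I(p)=\{G\mid p\in\sigma(G)\}$ is an interpretation.

We show by induction that $G$ forces $\gamma\in\Sigma$ iff $\gamma\in\sigma(G)$. As $\sigma(\emptyset)=B(\emptyset)$, this proves the lemma. Only $\gamma=t:(\alpha\to\beta)$ needs an argument.

*Suppose $\gamma\in\sigma(G)$.* Let $t$ occur in $G'\supseteq G$, with $\alpha\in\sigma((G')^t)$. Then $\gamma\in\sigma(G')$, and we need $\beta\in\sigma(G')$. If $G'$ is not good, this follows classically in $\Theta$. If $G'$ is good and $t=1$, use (Q2).

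Otherwise, let $S$ be the names of $G'$. The past $(G')^t$ consists of $t$ and a set $S_0\subseteq S$ of names of position $t$. Then $g(S_0)=g(S_0)|t\le g(S)|t$. Hence $\alpha\in g(S)[t](\{t\})$, and (Q2) applies.

*Suppose $\gamma\notin\sigma(G)$.* If $G$ is not good, the complete graph is a counterexample. Otherwise, let $G$ have names $S$ and remaining vertices $A$. Obtain $w'\ge g(S)$ and $A'$ from (Q3), and choose a stamp $d$ that beats all stamps of $S$.

For each $i\in\{1,t\}$, add $(d,w',i)$ to $S$, unless $S$ already has a name $(d_0,w_0,i)$ with $w_0|i=w'|i$. Call the result $S'$. It is ordered, and it satisfies the third condition for coherence.

To check monotonicity, note that $g(S_1)\le w'$ for every $S_1\subseteq S'$. Let $S_1\subseteq S_2\subseteq S'$, where $S_2$ contains a new name. If $g(S_2)=w'$, we are done. Otherwise all names of $S_2$ have position $t$, and

$$g(S_1)=g(S_1)|t\le w'|t=g(S_2).$$

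So $S'$ is coherent. For each $i\in\{1,t\}$, it contains a name $n_i$ of position $i$ with $g(\{n_i\})=w'|i$. In particular, $g(S')=w'$.

Extend $G$ to a graph $G'$ with vertices $S'\cup A'$, adding the edge from $n_t$ to $t$ if $t\ne1$. Then $G'$ is good, $\beta\notin\sigma(G')$ and $\alpha\in\sigma((G')^t)$. So $G$ refutes $\gamma$. □

**Lemma 5.** *Consequence is 2EXPTIME-hard.*

*Proof.* We use the equality of 2EXPTIME and alternating exponential space (Chandra et al. 1981). Fix an alternating machine working on a cyclic tape of $2^n$ cells, with $n$ polynomial in the input length. We may assume that:

- existential and universal steps alternate, starting with an existential one;
- each configuration has a $0$-successor and a $1$-successor;
- every run eventually accepts or rejects, and then stays in that state.

Represent a configuration by a function $f$ assigning to each cell the window $\delta=(\delta_{-1},\delta_0,\delta_1)$ of symbols around it. The state is stored in the scanned symbol. For suitable fixed functions $next_i$, the $i$-successor $f'$ of $f$ satisfies $f'(y)_j=next_i(f(y+j))$.

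A *position* is a pair $(s,f)$. Its *side* $s$ is $a$ if the next step is existential and $b$ otherwise, and $\bar s$ is the other side. Let $f_0$ be the initial configuration. The machine accepts iff there is a *winning set* of positions, that is, a set which:

- contains $(a,f_0)$ and no rejecting position;
- contains some successor of each of its $a$-positions;
- contains both successors of each of its $b$-positions.

Take labels $a,b$, and $4n$ *address labels* $e$, one for each side, bit and bit value. Each $e$ has an atom $p_e$. Let $E_s(x)$ be the product of the $n$ labels that spell address $x$ on side $s$.

We use the following polynomial-size formulas, built from the $p_e$ by $\wedge$ and $\vee$:

- $clash$: some bit has both values;
- $full_s$: every bit of side $s$ has a value;
- $adj_{s,j}$: the $\bar s$-address is the $s$-address plus $j$;
- $init_\delta$: $full_a$ holds, and the $a$-address $x$ has $f_0(x)=\delta$.

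The arithmetic in the last two need only be correct when each relevant bit has exactly one value.

For an address label $e$, list the other address labels as $e_1,e_2,\dots$, and let

$$\chi_e\ =\ e_1:(\top\to e_2:(\top\to\cdots p_e)).$$

So $G$ forces $\chi_e$ iff $G*e_1*e_2*\cdots$ forces $p_e$. Put $\chi=\bigvee_e\chi_e$.

Take further atoms $row_s$, $mv_{s,i}$ and $c_{s,\delta}$. Let $busy_s$ be the disjunction of $row_s$ and all four $mv$ atoms. The theory $\Gamma$ consists of:

1. $e:(\top\to p_e)$;
2. $row_s\wedge full_s\to\bigvee_\delta c_{s,\delta}$;
3. $c_{s,\delta}\to clash$, if $\delta$ shows the rejecting state;
4. $mv_{s,i}\wedge adj_{s,j}\wedge c_{\bar s,\delta}\wedge c_{s,\delta'}\to clash$, if $\delta'_j\ne next_i(\delta)$;
5. $s:(busy_{\bar s}\to\chi)$;
6. $row_{\bar s}\wedge\big(s:(row_s\to(\mu\to\chi))\big)\to\chi\vee busy_s$, for $(s,\mu)$ among $(b,\,mv_{b,0}\vee mv_{b,1})$, $(a,mv_{a,0})$ and $(a,mv_{a,1})$.

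Let $\varphi$ be

$$row_a\wedge\bigwedge_\delta(init_\delta\to c_{a,\delta}\vee clash)\ \to\ \chi\vee busy_b .$$

We claim that $\Gamma\not\models\varphi$ iff the machine accepts. This suffices, since 2EXPTIME is closed under complement.

*From a countermodel to a winning set.* Suppose that $G$ refutes $\chi$, and let $E$ be a product of address labels. By item 1 and the choice of $\chi$, the graph $G*E$ forces $p_e$ iff $e$ occurs in $E$.

Say that $G$ *carries* $(s,f)$ if it forces $row_s$, refutes $\chi\vee busy_{\bar s}$, and $G*E_s(x)$ forces $c_{s,f(x)}$ for every $x$. A counterexample to $\varphi$ carries $(a,f_0)$. By item 3, no rejecting position is carried.

Let $G$ carry $(\bar s,f)$, and take $\mu$ as in item 6. Then $G$ refutes the labelled implication in that item. So some $W\supseteq G$ forces $\mu$ and refutes $\chi$, while $W^s$ forces $row_s$. Let $mv_{s,i}$ be a disjunct of $\mu$ forced by $W$. The past $W^s$ refutes $\chi$, and by item 5 it refutes $busy_{\bar s}$.

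For each $y$, item 2 gives a window $\delta'$ such that $W^s*E_s(y)$ forces $c_{s,\delta'}$. Item 4, applied at $W*E_{\bar s}(y+j)*E_s(y)$, gives $\delta'_j=next_i(f(y+j))$ for each $j$. Thus $W^s$ carries the $i$-successor. The carried positions therefore form a winning set.

*From a winning set to a countermodel.* Add a label for each position in the set, and a *move label* for each atom $mv_{s,i}$. Call a graph *legal* if:

- each non-loop edge goes from a position $(s,f)$ to the label $s$;
- it has at most one position of each side, and at most one move label;
- whenever it has $(\bar s,f)$, $(s,f')$ and the label of $mv_{s,i}$, the configuration $f'$ is the $i$-successor of $f$.

Subgraphs of legal graphs are legal. Let illegal graphs force all atoms. Let a legal graph force:

- $p_e$ or $mv_{s,i}$, when it has the corresponding label;
- $row_s$, when it has a position of side $s$;
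- $c_{s,\delta}$, when it has some $(s,f)$ and includes some $E_s(x)$ with $f(x)=\delta$.

A graph then refutes $\chi$ iff it is legal and has no address label. Items 1–4 hold by construction. Item 5 holds because, in a legal graph, the past of $s$ contains only $s$ and possibly a position of side $s$.

For item 6, let $G$ force $row_{\bar s}$ and refute $\chi\vee busy_s$. Then $G$ is legal and has a position $(\bar s,f)$. It has no position of side $s$, no move label and no address label. Choose a move allowed by $\mu$ that leads to a position $(s,f')$ in the winning set. Adding its move label and $(s,f')\cdot s$ to $G$ gives a counterexample to the labelled implication, as required.

Finally, the one-vertex graph $(a,f_0)$ is a counterexample to $\varphi$. □

*Proof of Theorem 5.* There are at most $2^{|\Sigma|2^{|K|}}$ tables, and so doubly exponentially many profiles. For each $B,\Theta$ as in Lemma 4, start with all profiles whose tables lie between $B$ and $\Theta$ and which satisfy (Q2). Repeatedly delete any $w$ that lacks some $w|l$ or some witness for (Q3).

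No member of a quasimodel is ever deleted. Hence a quasimodel exists iff $o$ is among the remaining profiles. This takes doubly exponential time, and Lemma 5 gives the matching lower bound. □

*Proof of Theorem 6.* Finite countermodels can be enumerated, so the set is in $\Pi^0_1$. For hardness, fix a tile set.

We use a label $z$ and four *coordinate* labels $a_0,a_1,b_0,b_1$. For a coordinate $l$, let $l'$ have the same letter and the other index. As a formula, a label $l$ abbreviates $\top\cdot l$.

Take atoms $node$, $big$ and $over$, an atom $s_l$ for each coordinate, and atoms $\tau_{ij}$ for each tile $\tau$ and $i,j\in\{0,1\}$. Put $e_l=node\cdot l$. Let $\beta$ be the disjunction of:

- $over\cdot z$;
- $big\cdot l$, for each coordinate $l$;
- $l\cdot m$, for any two distinct labels among the five.

Let $\beta_l$ be the disjunction of $\beta$ and the two coordinates other than $l,l'$. Let $\Psi$ be the conjunction of all the following formulas:

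- **(H1)** $(e_l\wedge e_{l'}\wedge s_l\to\beta_l)\to\beta_l\vee l'$;
- **(H2)** $e_{a_i}\wedge e_{b_j}\to\bigvee_\tau\tau_{ij}$;
- **(H3)** $s_{a_i}\wedge\tau_{ij}\wedge\rho_{1-i,j}\to\beta$, if tile $\rho$ cannot stand to the right of $\tau$;
- **(H4)** $s_{b_j}\wedge\tau_{ij}\wedge\rho_{i,1-j}\to\beta$, if tile $\rho$ cannot stand above $\tau$.

Put $\eta=\beta\vee a_0\vee a_1\vee b_0\vee b_1$. We show that $z\wedge\Psi\to\eta$ has a countermodel iff some torus can be tiled.

*From a tiling to a countermodel.* Given a tiling $f$ of $\mathbb Z_n\times\mathbb Z_n$, add labels $o_u$ for $u\in\mathbb Z_n$, and assign

$$node=\sum_u o_u,\qquad big=\sum_{u\ne v}o_u*o_v,\qquad over=\sum_{u\ne v}o_u\cdot o_v+\sum_u z\cdot o_u,$$

$$s_l=\sum_u o_u\cdot l*o_{u+1}\cdot l',\qquad \tau_{ij}=\sum_{f(u,v)=\tau}o_u\cdot a_i*o_v\cdot b_j .$$

The graph $G_0=(\prod_u o_u)\cdot z$ forces $z$ and refutes $\eta$. Formula (H2) holds everywhere.

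Let $G\supseteq G_0$ refute $\beta$. Then every non-loop edge of $G$ goes from some $o_u$ to one of the five labels, and each coordinate receives at most one such edge. This gives (H3) and (H4).

For (H1), suppose that $G$ also refutes $\beta_l\vee l'$. Let $o_u$ be the label with an edge to $l$, or $o_0$ if there is none. Then $G*o_u\cdot l*o_{u+1}\cdot l'$ forces $e_l\wedge e_{l'}\wedge s_l$ and refutes $\beta_l$. So $G$ refutes the antecedent of (H1). Hence $G_0$ forces $\Psi$.

*From a countermodel to a tiling.* Choose a maximal graph $B$ that forces $z\wedge\Psi$ and refutes $\eta$. Put $H=B^z$, and let $R$ consist of the labels that are neither coordinates nor vertices of $H$. Adding $R$, with edges from all vertices into $R$, leaves the past of $z$ unchanged. By maximality, $B$ already has these vertices and edges.

Call $U$ *$l$-admissible* if it is an initial set of $H$, $z\notin U$, and $(H|U)\cdot l\in I(node)\setminus I(big)$. For distinct coordinates $l_i$, let $B[l_1{:}U_1,\dots,l_k{:}U_k]$ extend $B$ with each $l_i$, together with the edges from $U_i$ to $l_i$ and from $l_i$ to $R$. If each $U_i$ is $l_i$-admissible, this graph forces each $e_{l_i}$ and refutes $\beta$.

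Now let $G$ be either $B$, or $B[l{:}U]$ with $U$ $l$-admissible. It refutes $\beta_l\vee l'$. By (H1), some $G'\supseteq G$ forces $e_l\wedge e_{l'}\wedge s_l$ and refutes $\beta_l$.

Deleting $l$ and $l'$ from $G'$ gives an extension of $B$ that refutes $\eta$, and hence gives $B$ itself. There is no edge between distinct labels among the five. So $l$ and $l'$ have no successor in $H$ and no predecessor in $R\cup\{z\}$. It follows that

$$G'\subseteq B[l{:}\hat U,\ l'{:}U']$$

for admissible sets $\hat U,U'$, with $\hat U\supseteq U$ when $U$ was given. The graph on the right therefore forces $s_l$.

Start with $G=B$ and $l=a_0$, continue with $B[l'{:}U']$, and so on. Enlarging a set preserves the atom $s_l$ obtained in the previous step. We thus get admissible sets $U_0,U_1,\dots$ such that $B[a_n{:}U_n,\ a_{n+1}{:}U_{n+1}]$ forces $s_{a_n}$, reading indices of coordinates modulo $2$. Some pair $(n\bmod2,\,U_n)$ repeats, so we obtain a cyclic sequence with this property. In the same way we obtain a cyclic sequence $V_m$ for $b_0,b_1$.

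At each pair $(n,m)$, use (H2) to choose a tile whose atom is forced by $B[a_n{:}U_n,\ b_m{:}V_m]$. The graph $B[a_n{:}U_n,\ a_{n+1}{:}U_{n+1},\ b_m{:}V_m]$ refutes $\beta$, so by (H3) horizontal neighbours match. By (H4), vertical neighbours match as well. This is a tiling of a torus. □
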